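# To Steer Patient Users without Money in Repeated Routing Games: A Folk Theorem and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns road conditions from its users, but they also learn from their own trips and from past traffic. We determine how much the best non-monetary mechanism can achieve with patient users on a given network. We allow any network with one origin–destination pair, nonatomic users, and bounded, smooth, increasing costs. Users see past flows, and the platform sees each user's path.

First, let conditions follow a Markov chain with positive transition probabilities, and let some road that is sometimes idle affect the equilibrium flow. As the discount factor $\rho\to1$, the optimal social cost converges to the value of a program with one incentive constraint: nobody who ignores the platform can beat the average user.

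Second, if the network state changes with probability at most $q$ per day, every equilibrium of every mechanism costs within $O(\sqrt{n(q+1-\rho)})$ of the full-information Wardrop cost. Here $n$ paths cover the network, and path costs and their slopes are bounded. The order $\sqrt{nq}$ is tight.

Third, let roads evolve independently, let equilibria be strictly complementary, and let a change on some idle road move the equilibrium. As $\rho\to1$ and then $q\to0$, the optimal gain over the Wardrop cost is $\kappa\sqrt q+o(\sqrt q)$, where $\kappa$ is the value of an explicit convex program. Delaying news about idle roads attains this gain, and $\kappa>0$ exactly when such news triggers Braess's paradox.

## I. Introduction

Crowdsourced navigation services rely on drivers both to measure the road network and to follow advice. The same drivers return every day. They remember their trips, watch where traffic went, and can test a road that the platform tells them to avoid. A platform that cannot charge tolls must regulate this human-in-the-loop learning (HILL) with an informational advantage that its own advice keeps giving away.

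One-shot information design shows that private recommendations can reduce congestion and sometimes reach the social optimum (e.g., [2], [3]). Public signals are more limited, particularly on series-parallel networks [4]. When the state is fixed and known, coarse correlated equilibria and no-regret play yield only the Wardrop cost [5], [6]. For a state that changes at rate $q$, one can combine the roughly $\sqrt q$ daily tracking regret of bandit algorithms [8] with square-root bounds on the cost of approximate equilibria [6], [7]. This limits the effect of a mechanism only to roughly $q^{1/4}$, and it does not identify a good mechanism.

Incentivized exploration usually treats short-lived users [9]. For forward-looking drivers, Meigs et al. [10] study two roads and finitely many users. They observe that full sharing erodes the reward for experimenting, an effect akin to the Grossman–Stiglitz paradox [16]. Future information has been used to reward a single agent [12], [13], and restricted access to content has been used to influence routing [14]. Barnea et al. [11] recently sustained collaboration in a fixed bandit instance by excluding deviators from shared data. Their model has no congestion and no public flows from which an excluded agent could learn.

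To find the best mechanism on a given network, we must resolve two difficulties.

- The first is *how to account for everything that a user can infer*. Private histories are unbounded, and the flows chosen by the platform determine what an excluded user still learns. It is not even clear that exclusion hurts.
- The second is *how to bound all mechanisms at once*. The platform may randomize flows, raise false alarms, or treat users differently according to their histories.

Our starting point is the model of Li and Duan [1], which has non-myopic users, private observations and visible past flows. They propose a user-differential mechanism for parallel paths with two-state conditions, and study its worst-case price of anarchy (PoA). We keep their information structure and ask for the optimum of each instance on a general network. Our proofs do not use their results.

Our contributions are as follows.

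- *A folk theorem with information as the only reward.* Suppose that transition probabilities are positive and some sometimes-idle edge affects the equilibrium flow. For patient users, all incentive constraints then reduce to one free-rider constraint (Theorem 1). For affine costs the limiting PoA is at most $4/3$ from any initial belief, and we characterize when it equals $1$.
- *A square-root law for all mechanisms.* For every discount factor and every exogenous state process with switching probability at most $q$, mechanisms can help or harm by only $O(\sqrt{n(q+1-\rho)})$, given bounded path costs and slopes (Theorem 2). The order $\sqrt{nq}$ cannot be improved.
- *An asymptotically optimal mechanism with its exact constant.* Consider independent, slowly changing edges with strictly complementary equilibria, where a change on some idle edge moves the equilibrium. For patient users we find the optimal gain to leading order (Theorem 3). It is attained by fixed disclosure delays, just short enough to deter users from checking idle roads.

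Section II gives the model, and Sections III–V present the three theorems. Section VI works out two examples, and Section VII concludes. The longer proofs are in the appendix.

## II. System Model

### A. Repeated Routing Game Model

On each day $t=0,1,\dots$, the same unit mass of users travels from O to D. The edge set $E$ is covered by a finite set $\mathcal P$ of paths, which we identify with their incidence vectors. The set of edge flows is $\mathcal F=\operatorname{conv}\mathcal P$. To *draw a path from* $f\in\mathcal F$ means to use a fixed, measurably chosen distribution on $\mathcal P$ with mean $f$. An edge is *idle* if it carries no flow. Let $n$ be the least number of paths that cover $E$.

A state $\theta$ lies in a finite set $\Theta=\prod_e\Theta_e$ and assigns a condition $\theta(e)$ to each edge. Except in Section IV, $(\theta_t)$ is a Markov chain with an arbitrary initial law, a transition matrix $P$ with positive entries, and stationary law $\pi$. A *switch* occurs on day $t$ if $\theta_t\ne\theta_{t-1}$.

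The cost $c_e^\theta(x)\ge0$ of edge $e$ depends on $\theta$ only through $\theta(e)$. It is twice continuously differentiable on $[0,1]$, with derivative in $[\mu,\lambda_e]$ for some $\mu>0$. We choose units so that every path costs at most $1$ in every state and at every flow. Put

$$\Lambda=\max_{p\in\mathcal P}\sum_{e\in p}\lambda_e,\qquad C^\theta(f)=\langle c^\theta(f),f\rangle,\qquad \Phi^\theta(f)=\sum_e\int_0^{f_e}c_e^\theta(x)\,dx .$$

Then $0\le\Phi^\theta\le C^\theta\le1$. The Wardrop flow $w^\theta$ is the unique minimizer of $\Phi^\theta$. It satisfies $\langle c^\theta(w^\theta),f-w^\theta\rangle\ge0$ for all $f\in\mathcal F$, and its cost is $W^\theta=C^\theta(w^\theta)$.

Nobody sees today's state before traveling. If yesterday's state was $\theta$, the forecast costs are $\bar c^\theta=\sum_{\theta'}P(\theta,\theta')c^{\theta'}$. We define $\bar C^\theta,\bar\Phi^\theta,\bar w^\theta,\bar W^\theta$ from these costs in the same way.

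### B. HILL under an Informational Mechanism

After each day, a user sees the conditions on its own path and the flow $f_t$. The platform sees each user's path and the conditions of all edges with positive flow. Everyone has perfect recall, and no single user affects the process $(\theta_t,f_t)$.

**Definition 1 (Informational mechanism).** An informational mechanism is a committed, possibly random and history-dependent rule for exchanging costless private messages with users. In an equilibrium, each user minimizes its own expected $\rho$-discounted travel cost.

Let $V(\rho)$ be the infimum of $(1-\rho)\,\mathbb E\sum_t\rho^tC^{\theta_t}(f_t)$ over mechanisms and their equilibria.

The *excess* of a path or mixture $k\in\mathcal F$ on day $t$ is its cost relative to the average user:

$$r_t(k)=\langle c^{\theta_t}(f_t),k-f_t\rangle\in[-1,1].$$

A *free rider* ignores all messages. It chooses its path $p_t$ from past flows, its own observations and private randomness. Every user can act in this way, and the users' average cost is the social cost. Hence, in every equilibrium, every free rider satisfies

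$$\mathbb E\sum_{t\ge0}\rho^t r_t(p_t)\ge0. \tag{1}$$

Our free riders often make a *survey*. This means traveling the $n$ covering paths on consecutive days and recording the last condition seen on each edge as an estimate $\hat\theta\in\Theta$.

## III. Problem Formulation and Solution for Patient Users

### A. Formulation by Flow Plans

**Definition 2 (Plan and rent).** A *plan* $\sigma$ is the law of a stationary process $(\theta_t,f_t)_{t\in\mathbb Z}$ in which $\theta_t$ has law $P(\theta_{t-1},\cdot)$ given $(\theta_s)_{s<t}$ and $(f_s)_{s\le t}$. Its cost and its *rent* are

$$C(\sigma)=\mathbb E\,C^{\theta_0}(f_0),\qquad R(\sigma)=\inf_{L\ge1}\ \inf_{\text{free riders}}\ \frac1L\,\mathbb E\sum_{t=0}^{L-1}r_t(p_t),$$

where the free rider starts on day $0$ with no observations.

A plan may use all past conditions, whether or not anyone traveled the edges concerned. It involves no messages or individual incentives. Consider the relaxed problem

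$$V^*=\inf\{C(\sigma):R(\sigma)\ge0\}. \tag{2}$$

The plan $f_t=\bar w^{\theta_{t-1}}$ is feasible. However, its rent is zero whenever some path is cheapest after every state, and exclusion is then no threat. The next condition rules out this obstacle.

**Definition 3 (Need for exploration).** An instance *requires exploration* if there are an edge $e$ and states $\theta^0,\theta^1,\theta^2$ such that $\bar w_e^{\theta^0}=0$, the states $\theta^1$ and $\theta^2$ differ only on $e$, and $\bar w^{\theta^1}\ne\bar w^{\theta^2}$.

**Lemma 1.** If the instance requires exploration, then some plan has positive rent.

Appendix A proves Lemma 1. The plan reacts slightly less to news about $e$ than the Wardrop flow would. This leaves a cost difference that a free rider cannot capture without paying to watch $e$.

### B. Solution of the Design Problem

**Theorem 1.** For every instance, $\liminf_{\rho\to1}V(\rho)\ge V^*$. If some plan has positive rent, and in particular if the instance requires exploration, then

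$$\lim_{\rho\to1}V(\rho)=V^*$$

for every initial law, and the infimum in (2) is attained. The limit is approached by mechanisms under which obedience is strictly optimal and the only penalty is the loss of future recommendations.

Appendix B proves Theorem 1. For comparison, the long-run social optimum is $\mathrm{OPT}=\sum_\theta\pi(\theta)\min_f\bar C^\theta(f)$.

**Corollary 1.** Suppose that costs are affine and the instance requires exploration. Then $\lim_{\rho\to1}V(\rho)\le\frac43\mathrm{OPT}$. The limit equals $\mathrm{OPT}$ if and only if the plan $f_t=\arg\min_f\bar C^{\theta_{t-1}}(f)$ has nonnegative rent.

*Proof.* We have $V^*\le\sum_\theta\pi(\theta)\bar W^\theta$. For nonnegative affine costs, the Wardrop cost is at most $4/3$ times the optimal cost [18]. By strict convexity, the stated plan is the only plan of cost $\mathrm{OPT}$. The second claim follows because (2) is attained. ∎

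The constraint in (2) is a dynamic form of coarse correlation [17], in which the outside option is to learn the network alone.

## IV. Analytical Comparison between Arbitrary Mechanisms and Full Information

In this section the state may follow any exogenous process. We first note that copying yesterday's traffic is almost free. The argument is related to the unbeatability of imitation in potential games [19].

**Lemma 2.** If the state is constant on days $t_1,\dots,t_2$, with $t_1\ge1$, then $\sum_{t=t_1}^{t_2}r_t(f_{t-1})\le1$.

*Proof.* Call the state $\theta$. By convexity, $r_t(f_{t-1})\le\Phi^\theta(f_{t-1})-\Phi^\theta(f_t)$, and the sum telescopes. ∎

**Theorem 2.** Suppose that $\Pr(\theta_t\ne\theta_{t-1})\le q$ for all $t\ge1$. For every $\rho\in(0,1)$, every equilibrium of every informational mechanism satisfies

$$(1-\rho)\,\mathbb E\sum_{t\ge0}\rho^t\left|C^{\theta_t}(f_t)-W^{\theta_t}\right|\le21\sqrt{(1+\Lambda)\,n\,(q+1-\rho)}.$$

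Appendix C proves Theorem 2. We build one free rider whose estimate the social cost must track in mean square. The rider refreshes its estimate at secret random times. Since the flow cannot react to those times, a wrong estimate cannot matter for long.

**Remark 1.** The bound does not depend on the number of states or on $\mu$. It covers information sharing and information hiding alike. It is additive in units of the largest path cost, so it is consistent with the unbounded ratios in [1], where a bad road is arbitrarily costlier than the safe one.

## V. Design and Analysis of the Delayed Disclosure Mechanism

We now solve (2) to leading order when conditions change slowly.

**Assumption 1.**

1. Edges evolve independently, and edge $e$ has transition matrix $\exp(qG_e)$ for a fixed irreducible generator $G_e$. Deterministic edges are allowed.
2. Strict complementarity holds: each $w^\theta$ is a mixture of paths that gives positive weight to every cheapest path.

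Thus $P=\exp(qG)$, where the joint generator $G$ changes one edge at a time, and $\pi$ does not depend on $q$. Put $W=\sum_\theta\pi(\theta)W^\theta$. All asymptotics in this section keep the network, the costs and $G$ fixed.

Call $\theta\to\theta'$ a *hidden switch* if $G(\theta,\theta')>0$, the changed edge is idle in $w^\theta$, and $w^{\theta'}\ne w^\theta$. Let $H(\theta)$ be the set of such $\theta'$. Let $H(\theta,p)$ consist of those whose changed edge lies on $p$. Three static quantities determine the answer.

| Notation | Meaning |
|---|---|
| $s_p^\theta=\langle c^\theta(w^\theta),p\rangle-W^\theta$ | Extra cost of checking path $p$ once |
| $g_{\theta\theta'}=W^\theta-\min_p\langle c^{\theta'}(w^\theta),p\rangle$ | Daily gain of a user who alone knows of the switch |
| $b_{\theta\theta'}=W^{\theta'}-W^\theta$ | Daily social gain from concealing the switch |

For a hidden switch, $g_{\theta\theta'}>0$, because $w^\theta$ is not an equilibrium in state $\theta'$. Strict complementarity gives $s_p^\theta>0$ whenever $p$ contains an idle edge. Define

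$$\begin{aligned}\kappa=\max_{d\ge0}\quad&\sum_\theta\sum_{\theta'\in H(\theta)}\pi(\theta)\,G(\theta,\theta')\,b_{\theta\theta'}\,d_{\theta\theta'}\\ \text{subject to}\quad&\frac12\sum_{\theta'\in H(\theta,p)}G(\theta,\theta')\,g_{\theta\theta'}\,d_{\theta\theta'}^2\le s_p^\theta\qquad\text{for all }\theta,p.\end{aligned} \tag{3}$$

The feasible set is compact and convex. To interpret it, suppose that each switch is concealed for $d_{\theta\theta'}/\sqrt q$ days. The left side of the constraint is then, to leading order, the expected profit from checking $p$ once.

The next lemma shows that a user who knows the state profits from any social improvement on the Wardrop flow.

**Lemma 3.** Under strict complementarity, there are $\eta\in(0,1]$ and flows $k^\theta\in\mathcal F$ such that, for all $\theta$ and $f\in\mathcal F$,

$$\langle c^\theta(f),k^\theta-f\rangle\le\eta\left(C^\theta(f)-W^\theta\right)-\frac\mu2\|f-w^\theta\|^2. \tag{4}$$

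The flows $k^\theta$ and $w^\theta$ have the same idle edges, and $\langle c^\theta(w^\theta),k^\theta-w^\theta\rangle=0$. If $w^\theta=w^{\theta'}$ and the two states differ only on idle edges, then $k^\theta=k^{\theta'}$.

**Proposition 1.** Under Assumption 1, $V^*\ge W-\kappa\sqrt q-o(\sqrt q)$ as $q\to0$.

Appendices D and E prove these statements. By Theorem 1, Proposition 1 applies to every mechanism for patient users. We now match it.

**Definition 4 (Delayed disclosure mechanism).** Take an optimal $d$ in (3) and $\gamma\in(0,1)$. Let $D_{\theta\theta'}=\lfloor(1-\gamma)d_{\theta\theta'}/\sqrt q\rfloor$, and let $\bar D$ be the largest of these delays.

*Step 1: Choose the flow.* A hidden switch $\theta\to\theta'$ on day $u$ is *withheld* if the state was $\theta$ on each of the preceding $\bar D+1$ days. Day $t$ is a *delay day* if the last switch before day $t$ is a withheld switch $\theta\to\theta'$ on a day $u\ge t-D_{\theta\theta'}$. On such a day set $f_t=\bar w^\theta$. On every other day set $f_t=\bar w^{\theta_{t-1}}$.

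*Step 2: Enforce it.* Mix this plan with an arbitrarily small weight of the plan in Lemma 1, and run the result in long blocks as in Appendix B. Keep a small flow on every edge, and stop advising any user who disobeys.

**Theorem 3.** Suppose that Assumption 1 holds and there is at least one hidden switch. For each $\gamma$ and all small $q$, the plan of Step 1 has nonnegative rent and costs $W-(1-\gamma)\kappa\sqrt q+o(\sqrt q)$. Consequently,

$$\lim_{q\to0}\ \lim_{\rho\to1}\ \frac{W-V(\rho)}{\sqrt q}=\kappa .$$

Appendix F proves Theorem 3. Fixed delays are optimal in Ely's model with one myopic receiver [15], and deterring a receiver's own investigation is familiar from static persuasion [22]. Here the delay is set by patient users' option to experiment, which gives it the order $q^{-1/2}$.

**Corollary 2.** In Theorem 3, $\kappa>0$ if and only if some hidden switch raises the Wardrop cost. In particular, $\kappa=0$ on series-parallel networks.

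*Proof.* All sufficiently small $d\ge0$ are feasible in (3), which gives the first claim.

For a hidden switch, replace the changed edge's cost in state $\theta'$ by the maximum of its two cost functions. The equilibrium becomes $w^\theta$, with cost $W^\theta$. So $b_{\theta\theta'}>0$ is an instance of Braess's paradox. On a two-terminal series-parallel network, raising nondecreasing edge costs never lowers the Wardrop cost [20]. ∎

## VI. Illustration on Two Networks

We state costs here before rescaling.

### A. Patience Can Replace Tolls

Place two pairs of parallel edges in series. The first pair has costs $x$ and $1+x$. The second has a safe edge of cost $6+x$ and a stochastic edge of cost $x$ (good) or $12+x$ (bad). The condition flips with probability $1/4$ each day.

In the first pair, the optimum sends flow $1/4$ over the expensive edge and costs $7/8$. Myopic users never do this under any information policy, because that edge is strictly worse whenever it carries flow. Against the optimum, a free rider saves at most $1/8$ per day in this pair.

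In the second pair, both the optimum and the forecast equilibrium send everyone to the stochastic edge after a good day, and to the safe edge after a bad day. The instance therefore requires exploration. Taking the other edge has expected excess $2$.

Let $m_t$ be the probability that a free rider makes this mistake on day $t$. Then $m_0=1/2$. For $t\ge1$, with probability at least $1/2-m_{t-1}$, day $t-2$ was bad and the rider took the safe edge on day $t-1$. It then has no observation of $\theta_{t-1}$ and errs with probability at least $1/4$.

Hence $m_t+m_{t-1}/4\ge1/8$, and summing gives $\sum_{t<L}m_t\ge L/10$. The optimal plan has rent at least $2/10-1/8>0$. By Corollary 1, $V(\rho)\to\mathrm{OPT}$. Information about the second pair pays for efficient routing in the first.

### B. The Square-Root Law Is Tight

Let edges OA and BD cost $3x$, and let AD and OB cost $3+x$. Add $N$ independent directed bridges from A to B, each costing $x$ when good and $4+x$ when bad. Each bridge's generator has rate $1/N$ from bad to good and rate $1$ from good to bad.

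With $j$ good bridges, the equilibrium sends total flow $2j/(2j+1)$ over them and costs $5+2j/(2j+1)$. Both outer paths are used, and paths through bad bridges are strictly worse. So Assumption 1 holds.

In the all-bad state, each repair is a hidden switch with $s=g=2$ and $b=2/3$. Thus $d=\sqrt{2N}$ is feasible for each repair, and

$$\kappa\ge\left(1+\frac1N\right)^{-N}\frac23\sqrt{2N}\ge\frac{\sqrt N}{3}.$$

For $N=1$, we have exactly $\kappa=\sqrt2/3$, and repairs should be disclosed after about $\sqrt{2/q}$ days.

Here $n=N+2$, path costs are at most $11$, and $\Lambda=7$. From the stationary law, the daily switching probability is at most $2q$. Theorem 3 therefore shows that the order $\sqrt{nq}$ in Theorem 2 is tight.

## VII. Conclusions

When exploration is required and users are patient, the only limit on an informational mechanism is what a free rider can achieve alone. This limit can permit the social optimum. When conditions change slowly, it forces every mechanism toward the Wardrop cost at a square-root rate. Under the assumptions of Theorem 3, the whole leading gain comes from delaying Braess's paradox.

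Theorems 1 and 3 take $\rho\to1$ first, and all three theorems assume one origin–destination pair and visible past flows. We have not determined the exact optimum at a fixed discount factor or with several populations.

## Appendix

### A. Proof of Lemma 1

Choose an edge $a$ with $\bar w_a^{\theta^1}>\bar w_a^{\theta^2}$, exchanging the two states if necessary. For maps $\phi:\Theta^2\to\mathcal F$, define, under the stationary chain,

$$\Psi(\phi)=\mathbb E\,\bar\Phi^{\theta_{-1}}\big(\phi(\theta_{-2},\theta_{-1})\big),$$

$$\ell(\phi)=\phi_a(\theta^0,\theta^1)-\phi_a(\theta^0,\theta^2)-\mathbb E\left[\phi_e(\theta_{-2},\theta_{-1})\mid\theta_{-1}=\theta^0\right].$$

Since $P$ is positive, $\Psi$ has the unique minimizer $\phi^0(\theta,\theta')=\bar w^{\theta'}$. Definition 3 gives $\ell(\phi^0)>0$. By compactness, minimizers of $\Psi+\epsilon\ell$ converge to $\phi^0$ as $\epsilon\to0$. Fix $\epsilon>0$ and a minimizer $\phi$ with $\ell(\phi)>0$. We use the plan $f_t=\phi(\theta_{t-2},\theta_{t-1})$.

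For an $L$-day free rider, put

$$k^t(\theta,\theta')=\mathbb E[p_t\mid\theta_{t-2}=\theta,\theta_{t-1}=\theta'],\qquad k=\frac1L\sum_{t<L}k^t.$$

The map $k^0$ is constant. For $t\ge1$, condition on $\theta_{t-2}=\theta^0$. The state $\theta_{t-1}$ is then independent of the earlier states and of the rider's randomness. These determine $p_{t-1}$ and all flows through day $t-1$. If $e\notin p_{t-1}$, the values $\theta_{t-1}=\theta^1$ and $\theta_{t-1}=\theta^2$ give the same observations, and hence the same $p_t$. Therefore

$$k_a^t(\theta^0,\theta^1)-k_a^t(\theta^0,\theta^2)\le\Pr(e\in p_{t-1}\mid\theta_{t-2}=\theta^0).$$

By stationarity, the right side is the conditional expectation subtracted in $\ell(k^{t-1})$. Summing over $t$ gives $\ell(k)\le0$.

By the first-order condition for $\phi$, the rider's average excess is

$$\mathbb E\,\langle\bar c^{\theta_{-1}}(\phi),k-\phi\rangle\ge\epsilon\big(\ell(\phi)-\ell(k)\big)\ge\epsilon\,\ell(\phi)>0 .$$

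This bound does not depend on the rider or on $L$. ∎

### B. Proof of Theorem 1

*Lower bound.* Take $\rho_j\to1$ and equilibria whose costs converge to $\liminf V(\rho)$. Shift the $j$th process $(\theta_t,f_t)$ by an independent time $T_j$ with $\Pr(T_j=t)=(1-\rho_j)\rho_j^t$, filling missing past coordinates arbitrarily. Along a subsequence, the laws converge weakly on the compact space $(\Theta\times\mathcal F)^{\mathbb Z}$ to some $\sigma$.

The laws of $T_j$ and $T_j+1$ differ by $1-\rho_j$ in total variation, so $\sigma$ is stationary. Since $T_j\to\infty$ in probability, the transition condition of Definition 2 passes to the limit when tested against continuous functions of finitely many coordinates. Thus $\sigma$ is a plan, and $C(\sigma)=\liminf V(\rho)$.

Fix an $L$-day free rider whose choice probabilities are continuous in the observed flows. Its expected total excess, given the trajectory, is a continuous function $\Gamma$ of $L$ consecutive coordinates. In the $j$th equilibrium, restart this rider every $L$ days, from a uniformly random first day in $\{0,\dots,L-1\}$. Multiplying (1) by $1-\rho_j$ gives

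$$0\le\frac1L\,\mathbb E_j\Gamma+O\big(L(1-\rho_j)\big),$$

where $\mathbb E_j$ refers to the shifted law. Hence $\mathbb E_\sigma\Gamma\ge0$.

By Lusin's theorem, measurable choice probabilities can be approximated in $L^1(\sigma)$ by continuous ones. The expected excess integrates a finite sum of bounded products of these probabilities, so the inequality extends to all riders. Thus $R(\sigma)\ge0$ and $C(\sigma)\ge V^*$.

*Reduction to positive rent.* Mixtures of plans are plans. The cost $C$ is linear, and $R$ is concave because it is an infimum of linear functions. So if one plan has positive rent, then plans with positive rent have costs arbitrarily close to $V^*$. It suffices to prove $\limsup V(\rho)\le C(\sigma)$ whenever $R=R(\sigma)>0$. The limit plan found above then attains (2).

*The mechanism.* Let $f^\circ$ be the uniform mixture of all paths, and fix $\xi\in(0,R/4]$. Choose $\epsilon\in(0,1)$ so that replacing $f$ by $(1-\epsilon)f+\epsilon f^\circ$ changes each path cost and the social cost by at most $\xi$. Let $\alpha=\min P(\theta,\theta')$, and take $L$ with $RL/2\ge3+1/\alpha$.

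The platform uses $f^\circ$ on day $0$ and then repeats the following cycle.

1. *Waiting stage.* Use $f^\circ$. After day $t$, end the stage with probability $\alpha\pi(\theta_t)/P(\theta_{t-1},\theta_t)$.
2. *Working stage.* Relabel the last waiting day as $-1$. For $t=0,\dots,L-1$, draw $f_t$ from its conditional law under $\sigma$ given $\theta_{-1},\dots,\theta_{t-1}$ and $f_0,\dots,f_{t-1}$. Use the flow $(1-\epsilon)f_t+\epsilon f^\circ$.

Each user who has always obeyed receives a freshly drawn path from the day's flow. Other users receive nothing. Every edge has positive flow every day, so the platform observes all the states it needs.

The waiting rule is the splitting construction of [21]. Given the whole past, it ends today with probability $\alpha$, and if it ends, today's state has law $\pi$. Hence $(\theta_{-1},f_0,\theta_0,\dots,f_{L-1},\theta_{L-1})$ has its law under $\sigma$, independently of everything earlier.

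*Incentives.* A user cannot affect the flows, so minimizing its cost is the same as minimizing its excess. Obeying forever has expected discounted excess at most $1$, because every future recommendation has conditional expected excess zero.

Suppose instead that the user disobeys today. The rest of the current cycle contributes at least $-(1+1/\alpha+L)$ in expectation.

In any later cycle, condition on the length of the waiting stage and on everything before its last day. The perturbation of flows is invertible. From that last day on, the user is therefore an $(L+1)$-day free rider facing $\sigma$ who ignores the first flow. Its expected excess on the working days is at least $RL-1-2\xi L$. The waiting stage contributes at least $-1/\alpha$. So each later cycle has expected excess at least $2$, given its past.

Discounting to the start of a cycle changes this by at most $1-\rho$ times the second moment of the cycle length. For $\rho$ near $1$, the discounted value is thus at least $1$. The $j$th later cycle starts within $1+j(L+1/\alpha)$ days in expectation. By Jensen's inequality, the later cycles contribute at least

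$$\sum_{j\ge1}\rho^{\,1+j(L+1/\alpha)}.$$

This tends to infinity as $\rho\to1$, uniformly over histories. Hence obedience is strictly optimal for all $\rho$ near $1$.

*Cost.* By the renewal-reward theorem, the long-run average cost is at most $C(\sigma)+\xi+1/(\alpha L)$. The same bound holds for the limit superior of the normalized discounted cost. Let $\xi\to0$ and $L\to\infty$. ∎

### C. Proof of Theorem 2

Put $\delta=q+1-\rho$. We may assume $\delta<1$, since otherwise the claim is trivial. Let $T$ be independent with $\Pr(T>t)=\rho^t$, and put $\bar T=\mathbb ET=1/(1-\rho)$. Discounted sums equal expected sums over $t<T$, and all sums and counts below refer to these days. The number $S$ of switches satisfies $\mathbb E(1+S)\le\delta\bar T$.

*The free rider.* It alternates surveys and *phases*. On a phase day with estimate $\hat\theta$, it draws its path from $w^{\hat\theta}$ or from $f_{t-1}$, with equal probability. It then computes

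$$\Delta_t=\langle c^{\hat\theta}(f_t),f_t-w^{\hat\theta}\rangle\in[0,1].$$

The phase ends, and a new survey begins, when one of the following happens:

- the rider sees a condition that contradicts $\hat\theta$;
- the sum of $\Delta_t$ in this phase reaches $4n+2$;
- a private coin of probability $\delta$, tossed before each would-be phase day, comes up heads.

Let $U$ be the number of surveys begun, and let $\Sigma$ be the sum of $\Delta_t$ over phase days.

Call a maximal interval with constant state an *epoch*. A survey that lies within an epoch gives the correct estimate. Hence the phase days of an epoch with $\hat\theta\ne\theta_t$ form one possibly empty interval within a single phase. We call this interval the epoch's *stale stretch*. The first epoch has none. It follows that

$$\mathbb EU\le2\delta\bar T+\frac{\mathbb E\Sigma}{4n+2}. \tag{5}$$

*Step 1: the flow tracks the estimate.* On a phase day, let $h_t(k)$ be the probability that a path drawn from $k$ contains an edge on which $\theta_t$ and $\hat\theta$ differ. Then

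$$|\langle c^{\theta_t}(f_t)-c^{\hat\theta}(f_t),k\rangle|\le h_t(k).$$

The function $h_t$ is the same throughout a stale stretch, and it is zero on other phase days. On each day of a stretch, the rider sees a contradiction with probability $\frac12[h_t(w^{\hat\theta})+h_t(f_{t-1})]$. This happens at most once per stretch. Replacing $f_{t-1}$ by $f_t$ changes the sum of $h_t(f_{t-1})$ over a stretch by at most $1$. Therefore

$$\mathbb E\sum_t\big[h_t(w^{\hat\theta})+h_t(f_t)\big]\le3\,\mathbb ES. \tag{6}$$

We have $r_t(w^{\hat\theta})\le-\Delta_t+h_t(w^{\hat\theta})+h_t(f_t)$. By Lemma 2, the sum of $r_t(f_{t-1})$ over phase days is at most $U+S$. Thus (1) and (6) give

$$0\le\mathbb E\left[nU+\tfrac12(U+S)+\tfrac32S-\tfrac12\Sigma\right].$$

Combining this with (5) yields

$$\mathbb E\Sigma\le(8n+12)\,\delta\bar T\le20n\,\delta\bar T,\qquad\mathbb EU\le6\,\delta\bar T. \tag{7}$$

*Step 2: the social cost tracks the estimate.* Write $c=c^{\hat\theta}$ and $w=w^{\hat\theta}$. The slope bounds and the Wardrop inequality give

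$$\sum_e\frac{(c_e(f_{t,e})-c_e(w_e))^2}{\lambda_e}\le\langle c(f_t)-c(w),f_t-w\rangle\le\Delta_t .$$

Also $\sum_e\lambda_ew_e^2\le\Lambda$ and $C^{\hat\theta}(f_t)-W^{\hat\theta}=\Delta_t+\langle c(f_t)-c(w),w\rangle$. By Cauchy–Schwarz,

$$|C^{\theta_t}(f_t)-W^{\hat\theta}|\le h_t(f_t)+\Delta_t+\sqrt{\Lambda\Delta_t}.$$

Let $X_t=C^{\theta_t}(f_t)-W^{\theta_t}$. Let $Y_t=W^{\hat\theta}-W^{\theta_t}$ on phase days, and $Y_t=0$ on survey days. Then $(X_t-Y_t)^2$ is at most $3[h_t(f_t)+(1+\Lambda)\Delta_t]$ on phase days, and at most $1$ on survey days. By (6) and (7),

$$Q:=\mathbb E\sum_t(X_t-Y_t)^2\le75(1+\Lambda)\,n\,\delta\bar T. \tag{8}$$

*Step 3: wrong estimates matter little.* Fix an epoch other than the first. Condition on $T$, on the entire trajectory $(\theta_t,f_t)$, and on the rider's draws before this epoch. This fixes every $X_t$. It also fixes the first possible day of the stale stretch and the value $y$ of $Y_t$ on it. Elsewhere in the epoch, $Y_t=0$.

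Let $v_a$ be the conditional probability that the stretch has at least $a$ days, so $v_0=1$. The private coin gives $v_a\le(1-\delta)v_{a-1}$, and hence $1-v_a\ge\delta\sum_{j=1}^av_j$. Mean squared distance from a constant is at least the variance. The epoch's conditional contribution to $Q$ is therefore at least

$$y^2\sum_{a\ge1}v_a(1-v_a)\ge\frac\delta2\Big(|y|\sum_{a\ge1}v_a\Big)^2 .$$

The quantity in parentheses is the epoch's conditional contribution to $\mathbb E\sum_t|Y_t|$. Cauchy–Schwarz over epochs gives

$$\mathbb E\sum_t|Y_t|\le\sqrt{2Q\,\mathbb ES/\delta}\le\sqrt{2Q\bar T}.$$

Also $\mathbb E\sum_t|X_t-Y_t|\le\sqrt{Q\bar T}$. Add these two bounds, divide by $\bar T$, and apply (8). Since $(1+\sqrt2)\sqrt{75}<21$, the theorem follows. ∎

### D. Proof of Lemma 3

Fix $\theta$ and omit it from the notation. Let $A=\operatorname{diag}(c_e'(w_e))$, and let $Z$ be the span of the vectors $p-w$ over cheapest paths $p$.

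By strict complementarity, the cheapest paths are exactly those that occur in some decomposition of $w$. So $Z$ depends only on $w$. Its vectors vanish on idle edges and are orthogonal to $c(w)$.

Let $z\in Z$ be the unique vector with $A(w-z)\perp Z$, and put $k=w+\eta z$. For small $\eta$, this is a mixture of the cheapest paths with all weights positive. The vector $z$ depends only on $w$ and on the conditions of non-idle edges. With one $\eta$ for all states, this proves every assertion except (4).

Put $v=f-w$ and $s(f)=\langle c(w),v\rangle\ge0$. Monotonicity gives

$$\langle c(f),w-f\rangle\le-s(f)-\mu\|v\|^2. \tag{9}$$

Taylor's theorem gives, uniformly on $\mathcal F$,

$$\langle c(f),z\rangle=\langle Av,z\rangle+O(\|v\|^2),\qquad C^\theta(f)-W^\theta=s(f)+\langle Av,w\rangle+O(\|v\|^2).$$

The affine function $f\mapsto\langle f-w,A(w-z)\rangle$ vanishes on cheapest paths, while $s(p)>0$ on all other paths. Its absolute value on $\mathcal F$ is therefore at most a constant times $s(f)$. Hence, for some $K$,

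$$\langle c(f),z\rangle\le C^\theta(f)-W^\theta+K\big(s(f)+\|v\|^2\big).$$

Add $\eta$ times this inequality to (9), and take $\eta K\le\min\{1,\mu/2\}$ for every state. This gives (4). ∎

### E. Proof of Proposition 1

Take any sequence $q\to0$ and plans $\sigma_q$ with nonnegative rent. We test them against free riders with horizon $L=\lceil q^{-2/3}\rceil$. Fix a small $\epsilon>0$, and put $M=\lceil4n/(\mu\epsilon^2)\rceil$. The constant $K$ below depends only on the instance. Other implicit constants may also depend on $\epsilon$ and on a parameter $\beta$, but not on $q$.

*Step 1: reduce to one switch.* Let $\mathcal B$ be the event that days $1,\dots,L-1$ contain at least two switches, or a switch before day $n$, or a switch whose entry in $G$ is zero. Then

$$\Pr(\mathcal B)=O(q^2L^2+qn+q^2L)=O(1/L).$$

So $\mathcal B$ contributes $O(1)$ to every expected total below.

For a hidden switch, let $\mathcal E_{\theta\theta'}$ be the event that $\mathcal B$ fails and $\theta\to\theta'$ occurs, say on day $u$. Its probability is $(1+o(1))\,\pi(\theta)G(\theta,\theta')qL$.

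On this event, consider the window from day $u$ through the $(M+n)$th day $t\ge u$ with $\|f_t-w^\theta\|>\epsilon$, cut off at day $L-1$. Let $D$ be its length, and put

$$d_{\theta\theta'}=\sqrt q\ \mathbb E[D\mid\mathcal E_{\theta\theta'}].$$

We show that these numbers account for the social gain and nearly satisfy the constraints of (3).

*Step 2: bound the gain.* Our first rider alternates surveys and phases. In a phase it draws from $k^{\hat\theta}$ each day. Call a phase day *far* if $\|f_t-w^{\hat\theta}\|>\epsilon$. The phase ends after $M$ far days, or when the rider sees a condition that contradicts $\hat\theta$.

Outside $\mathcal B$, at most one phase contains days with a wrong estimate. The only switch changes a single edge, so a wrong estimate must be the state before that switch.

With $X_t$ as in Appendix C, we bound the rider's conditional expected excess minus $\eta X_t$. This quantity never exceeds $2$. There are four kinds of day.

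1. *The estimate is correct, or it is wrong only on an idle edge and has the correct Wardrop flow.* By Lemma 3, the quantity is at most $-\frac\mu2\|f_t-w^{\hat\theta}\|^2$.
2. *Survey days.* Each survey contributes at most $2n$. All but two surveys follow a phase that had a correct estimate throughout and contained $M$ far days. Such a phase contributes at most $-M\mu\epsilon^2/2\le-2n$.
3. *The estimate is wrong on a non-idle edge $e$.* The rider finds out with probability $k_e^{\hat\theta}>0$ each day. These days contribute $O(1)$ in expectation.
4. *The estimate is $\theta$ and the state is $\theta'\in H(\theta)$.* The phase concerned begins by day $u+n$ and ends by its $M$th far day, so there are at most $D$ such days. At $f_t=w^\theta$, the excess is zero and $X_t=-b_{\theta\theta'}$. Apart from at most $M$ far days, the quantity is thus at most $\eta b_{\theta\theta'}^++K\epsilon$, where $b^+=\max\{b,0\}$.

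The rider's expected total excess is nonnegative, and $\mathbb E\sum_{t<L}X_t=L(C(\sigma_q)-W)$. Dividing by $\eta L\sqrt q$, which tends to infinity, gives

$$\frac{W-C(\sigma_q)}{\sqrt q}\le(1+o(1))\sum_\theta\sum_{\theta'\in H(\theta)}\pi(\theta)G(\theta,\theta')\Big(b_{\theta\theta'}^++\frac{K\epsilon}\eta\Big)d_{\theta\theta'}+o(1). \tag{10}$$

*Step 3: the flow is usually near equilibrium.* A second rider surveys once and then always draws from $w^{\hat\theta}$. With probability $1-o(1)$ there is no switch. In that case, by (9), its excess after the survey is at most $-\mu\|f_t-w^{\theta_0}\|^2$. Nonnegative rent therefore implies

$$\mathbb E\sum_{t<L}\|f_t-w^{\theta_0}\|^2=o(L). \tag{11}$$

*Step 4: bound the windows.* Fix $\theta$, a path $p$, and $\beta>0$. A third rider surveys once. If its estimate is not $\theta$, it draws from $f_{t-1}$ on all remaining days. Otherwise it enters an *inspection stage*. Each day it inspects $p$ with probability $\beta\sqrt q$, and otherwise draws from $f_{t-1}$.

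The stage ends when an inspection reveals a switch to some $\theta'\in H(\theta,p)$. From the next day, the rider uses a path attaining $g_{\theta\theta'}$. It does so until it has seen $M+n$ further days with $\|f_t-w^\theta\|>\epsilon$. It then draws from $f_{t-1}$ until the horizon.

The probability of copying is constant on each of at most two intervals. By Lemma 2, copying contributes at most $O(1)$ to the expected excess. By (11), inspections contribute at most

$$\beta\sqrt q\,L\big(\pi(\theta)s_p^\theta+o(1)\big).$$

On $\mathcal E_{\theta\theta'}$ with $\theta'\in H(\theta,p)$, the first inspection after the switch falls on day $u+J-1$. Here $J\ge1$ is geometric with parameter $\beta\sqrt q$ and is independent of the trajectory. The rider then uses the better path on at least $(D-J)^+$ days. On all but $M+n$ of the days on which it uses that path, its excess is at most $-(g_{\theta\theta'}-K\epsilon)<0$.

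By Jensen's inequality,

$$\mathbb E[(D-J)^+\mid\mathcal E_{\theta\theta'}]\ge q^{-1/2}\,\mathbb E(d_{\theta\theta'}-\sqrt qJ)^+.$$

Using nonnegative rent and dividing by $\pi(\theta)L\sqrt q$, we obtain

$$(1+o(1))\sum_{\theta'\in H(\theta,p)}G(\theta,\theta')(g_{\theta\theta'}-K\epsilon)\,\mathbb E(d_{\theta\theta'}-\sqrt qJ)^+\le\beta s_p^\theta+o(1). \tag{12}$$

*Step 5: take limits.* Since $\mathbb E(d-\sqrt qJ)^+\ge d-1/\beta$, inequality (12) bounds every $d_{\theta\theta'}$. Pass to a subsequence on which they all converge. They do not depend on $\beta$ or $p$.

The variable $\sqrt qJ$ converges in law to an exponential variable of rate $\beta$. So the expectation in (12) tends to $d-(1-e^{-\beta d})/\beta$. Dividing by $\beta$ and letting $\beta\to0$ gives

$$\frac12\sum_{\theta'\in H(\theta,p)}G(\theta,\theta')(g_{\theta\theta'}-K\epsilon)\,d_{\theta\theta'}^2\le s_p^\theta\qquad\text{for all }\theta,p.$$

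Thus the limit vector is feasible for (3) after scaling by $1-O(\epsilon)$. Replacing $b$ by $b^+$ does not change the value of (3), since a coordinate with $b<0$ can be set to zero. By (10), every limit point of $(W-C(\sigma_q))/\sqrt q$ is at most $\kappa+O(\epsilon)$. These last two $O(\epsilon)$ terms have constants that depend only on the instance. Let $\epsilon\to0$. ∎

### F. Proof of Theorem 3

Since $\bar c^\theta=c^\theta+O(q)$, strong monotonicity gives $\bar w^\theta=w^\theta+O(q)$ and $\bar W^\theta=W^\theta+O(q)$. The forecast slacks

$$\bar s_p^\theta=\langle\bar c^\theta(\bar w^\theta),p\rangle-\bar W^\theta\ge0$$

converge to $s_p^\theta$. By strict complementarity, edges idle in $w^\theta$ are therefore idle in $\bar w^\theta$ for small $q$. Any hidden switch now verifies Definition 3, so Theorem 1 gives $\lim_{\rho\to1}V(\rho)=V^*$.

*Cost.* By independence of the edges, $\bar c^\theta$ and $\bar c^{\theta'}$ agree except on the changed edge. A delay day therefore has expected social cost $\bar W^\theta$ in place of $\bar W^{\theta'}$. Since $q\bar D\to0$, delay days of this type have stationary probability $(1+o(1))\,\pi(\theta)\,qG(\theta,\theta')D_{\theta\theta'}$. The plan thus costs $W-(1-\gamma)\kappa\sqrt q+o(\sqrt q)$.

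*Rent.* Fix any free rider and any horizon. Condition its excess on day $t$ on the earlier states and on $p_t$. Let $\mathcal A_t(\theta,p)$ be the event that $t$ is not a delay day, $\theta_{t-1}=\theta$, and $p_t=p$. There are three cases.

- On $\mathcal A_t(\theta,p)$, the conditional excess is $\bar s_p^\theta$.
- On a delay day for $\theta\to\theta'$, a path that avoids the changed edge has nonnegative conditional excess.
- On such a day, a path through the changed edge has conditional excess at least $-g_{\theta\theta'}-o(1)$.

Say that the rider *discovers* a withheld switch on day $t$ at age $j\in\{0,\dots,D_{\theta\theta'}\}$ if the following hold: the switch occurred on day $t-j$, no later switch occurred before day $t$, and $t$ is the rider's first day on the changed edge from day $t-j$ onward. All negative terms from one withheld switch can be charged to its discovery. Their total magnitude is at most

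$$(g_{\theta\theta'}+o(1))\,(D_{\theta\theta'}-j+1).$$

We claim that, uniformly over riders, $t$ and $j$,

$$\Pr(\text{discover }\theta\to\theta'\text{ on day }t\text{ at age }j,\ p_t=p)\le(1+o(1))\,qG(\theta,\theta')\Pr(\mathcal A_t(\theta,p)). \tag{13}$$

For $j\ge1$, take a state history through day $t-1$ in the event on the left. Replace $\theta'$ by $\theta$ on days $t-j,\dots,t-1$, keeping the rider's randomness fixed.

The state was $\theta$ on the preceding $\bar D+1$ days, so the flow on days $t-j,\dots,t$ is $\bar w^\theta$ in both histories. The rider avoids the changed edge on the altered days. By induction over days, it has the same observations and makes the same choices through day $t$. The new history therefore lies in $\mathcal A_t(\theta,p)$.

The replacement is injective, and the likelihood ratio of the old history to the new one is

$$\frac{P(\theta,\theta')P(\theta',\theta')^{j-1}}{P(\theta,\theta)^j}=(1+o(1))\,qG(\theta,\theta'),$$

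because $qj\le q\bar D\to0$. For $j=0$, the history already lies in $\mathcal A_t(\theta,p)$, and the switch then has conditional probability $P(\theta,\theta')$. This proves (13).

Summing over ages, the expected total excess is at least

$$\sum_{t,\theta,p}\Pr(\mathcal A_t(\theta,p))\left[\bar s_p^\theta-(1+o(1))\sum_{\theta'\in H(\theta,p)}qG(\theta,\theta')\,g_{\theta\theta'}\frac{(D_{\theta\theta'}+1)(D_{\theta\theta'}+2)}2\right].$$

If $H(\theta,p)$ is empty, the bracket is nonnegative. Otherwise $s_p^\theta>0$, and the constraints of (3) make the bracket at least $(1-(1-\gamma)^2)s_p^\theta-o(1)$. This is positive for small $q$. The threshold on $q$ does not depend on the rider or the horizon, so the plan has nonnegative rent.

It follows that $\liminf_{q\to0}(W-V^*)/\sqrt q\ge(1-\gamma)\kappa$. Letting $\gamma\to0$ and applying Proposition 1 completes the proof. ∎
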